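\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{sass}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\one}{\mathbf 1}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\un}{\underline n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{The Rate of Diversification under Transaction Costs\\ in a Symmetric One-Factor Market}
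\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical models of investment and consumption under proportional transaction costs, the risky asset stands for a diversified index. An agent who must assemble the index from $N$ stocks bears residual risk. When trading is free, the resulting loss is of order $1/N$.

We find the exact exponent of this loss at a fixed, arbitrary level of transaction costs. The market consists of $N$ exchangeable Black--Scholes stocks with one common factor and a positive risk premium. The agent has Epstein--Zin utility, with risk aversion and elasticity of intertemporal complementarity on the same side of one. If the index problem and the cash-only problem are well posed, an agent who starts from cash loses a fraction $N^{-\beta+o(1)}$ of wealth. We give a formula for $\beta\in(0,1]$ in terms of the reflected shadow fraction of wealth of Herdegen, Hobson and Tse. Below a finite critical idiosyncratic volatility the loss is of exact order $1/N$, and above it $\beta<1$. The lower bound covers all solvent strategies. The exponent is approached by rules which buy equal weights and sell recent winners first.

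For an agent who would like to borrow but cannot, and who starts from equal stock holdings, the exponent has a closed form and does not depend on the size of the cost. With consumption rate $n>0$ and idiosyncratic variance $\eta^2$, the order $1/N$ survives if $\eta^2<8n$, whereas $\beta=(\eta/\sqrt{2n}-1)^{-2}$ if $\eta^2>8n$.
\end{abstract}

\section{Introduction}

A basic question of portfolio theory is how many stocks an investor needs. In the frictionless model of Merton~\cite{Merton} the answer is elementary. Suppose that $N$ similar stocks share one common factor and carry independent idiosyncratic risks. Then the agent holds them in equal proportions, and the loss relative to a perfectly diversified index is of order $1/N$. This $1/N$ law (see Evans and Archer~\cite{EA} for its empirical counterpart) is the usual reason for replacing a stock market by a single risky asset.

The theory of proportional transaction costs depends heavily on this reduction. With one risky asset the theory is complete. Magill and Constantinides~\cite{MC} proposed the no-transaction wedge, and Davis and Norman~\cite{DN} and Shreve and Soner~\cite{SS} proved its optimality. Choi et al~\cite{CSZ} and Hobson et al~\cite{HTZa} reduced the problem to a first order equation. For Epstein--Zin preferences, Melnyk et al~\cite{MMS} treated small costs, and Herdegen, Hobson and Tse~\cite{HHT} solved the problem at every cost level. Their state variable is the \emph{shadow fraction of wealth}, the weight of the risky asset when that asset is valued at the agent's marginal price.

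However, the argument for the reduction breaks down once trading is costly. Equal proportions can be maintained only by trading of infinite variation, while a portfolio which is left alone concentrates in a few stocks after a time of order $\log N$. It is therefore unclear how well the one-asset theory describes an agent who holds actual stocks.

The literature on several costly stocks does not answer this question. Akian et al~\cite{AMS} characterise the value function, and Chen and Dai~\cite{CD} study the trading regions. Recently Chen and Qian~\cite{CQ} have proved regularity for concave singular control problems in any dimension, and Jeon et al~\cite{JKO} have analysed the optimal policy and the free boundaries for two stocks. Explicit solutions are known for exponential utility and independent stocks (Liu~\cite{Liu}), and when only one stock is costly (Hobson et al~\cite{HTZb}, Choi~\cite{Choi}). The expansions of Possama\"i et al~\cite{PST} fix the dimension and let the cost vanish. Closest in spirit to our work, Emschwiller et al~\cite{EPB} let the number of assets grow and derive a formal mean-field approximation for trading on predictors with a quadratic risk penalty. We know of no earlier result which gives the rate in $N$ for the investment-consumption problem at a fixed cost. The multi-asset problem is one of the two extensions proposed at the end of~\cite{HHT}.

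This article determines the rate for exchangeable stocks with one common factor and a positive risk premium, under the well-posedness and parameter assumptions of Section~\ref{sec:model}. Write $\Delta_N$ for the fraction of wealth lost by trading optimally in $N$ stocks rather than in the index, with the same proportional cost in both markets. There are four contributions.
\begin{enumerate}
\item First, we prove that $\Delta_N=N^{-\beta+o(1)}$ and give a formula for $\beta$. The formula involves only the exponential decay rates of a one-dimensional diffusion, namely the shadow fraction of wealth of the index investor, reflected at one trading boundary and killed at the other. It covers the degenerate cases in which the cash position can vanish.
\item Second, we exhibit a phase transition. At every cost level there is a finite critical idiosyncratic volatility $\eta_c$. Below $\eta_c$ the $1/N$ law holds. Above $\eta_c$ no strategy achieves it, even with short sales and borrowing.
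\item Third, we give rules which approach the optimal exponent. They buy and sell in aggregate as the index investor does. Purchases are spread equally, and sales are taken from the stocks which have recently performed best.
\item Fourth, we find $\beta$ in closed form for a fully invested agent who cannot borrow. Here $\eta_c^2$ is eight times the consumption rate, however small the cost. Thus the elasticity of intertemporal substitution, which has no effect on the frictionless portfolio, affects the exponent at which risk can be diversified.
\end{enumerate}

Some of the tools are borrowed. We measure wealth and utility relative to an optimiser and change measure accordingly, as in Kramkov and S\^irbu~\cite{KS}. The resulting identity is a form, with remainder, of the utility gradient inequality of Duffie and Skiadas~\cite{DS}. The concentration of an untraded portfolio is the freezing transition in Derrida's random energy model~\cite{Derrida}. The effect of selling winners is analogous to that of selection on a travelling front, see Brunet and Derrida~\cite{BD} and De Masi et al~\cite{DFPS}.

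Section~\ref{sec:model} sets out the preferences and the market, and Section~\ref{sec:index} recalls the solution for the index. Section~\ref{sec:heur} explains the mechanism and Section~\ref{sec:rig} states the results. Section~\ref{sec:B} treats the agent who cannot borrow, and Section~\ref{sec:small} treats small costs. The longer proofs are collected in the appendices.

\section{Epstein--Zin utility and the market}\label{sec:model}

Let $B,B^1,\dots,B^N$ be independent Brownian motions which generate the augmented filtration $(\cF_t)$. The agent has risk aversion $R$ and elasticity of intertemporal complementarity $S$, both in $(0,\infty)\setminus\{1\}$, and discount parameter $\delta\in\mathbb R$. Put
\[
\theta=\frac{1-R}{1-S},\qquad \rho=1-\frac1\theta,\qquad g(t,C,V)=e^{-\delta t}\frac{C^{1-S}}{1-S}\big((1-R)V\big)^\rho .
\]
The case $R=S$ is additive power utility.

\begin{sass} $\theta>0$. \end{sass}

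A \emph{utility process} for a consumption stream $C$ is a continuous adapted process $V$ with $(1-R)V\ge0$, strictly if $R>1$, such that
\[
V_t=\E\Big[\int_t^\infty g(s,C_s,V_s)\dd s\,\Big|\,\cF_t\Big],\qquad t\ge 0,
\]
and $V_0$ is finite. We use the convention $0\cdot\infty=0$. See Herdegen et al~\cite{HHJb,HHJc} for the general theory.

Cash earns interest at rate $r$. Fix $\mu\in\mathbb R$ and $\sigma,\eta>0$, and write $a=\eta^2/2$. The index is $Y$ and the bid price of stock $i$ is $YI^i$, where
\[
Y_t=e^{\sigma B_t+(\mu-\sigma^2/2)t},\qquad I^i_t=e^{\eta B^i_t-at}.
\]
We write $I$ for a generic $I^i$. Each ask price is $\xi>1$ times the bid price. Separate costs on purchases and sales reduce to this case by rescaling prices.

A strategy consists of a nonnegative, progressive, locally integrable process $C$ and of cumulative purchases and sales $L^{i,\up},L^{i,\dn}$. These are adapted, right-continuous, nondecreasing and zero at time $0-$. Cash $X$ and the stock positions $P^i$, valued at bid prices, satisfy
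\begin{align*}
\dd X&=(rX-C)\dd t-\xi\textstyle\sum_i\dd L^{i,\up}+\sum_i\dd L^{i,\dn},\\
\dd P^i&=P^i(\mu\dd t+\sigma\dd B+\eta\dd B^i)+\dd L^{i,\up}-\dd L^{i,\dn}.
\end{align*}
The strategy is \emph{admissible} if $X+\sum_i\big((P^i)^+-\xi(P^i)^-\big)\ge0$ at all times. Define
\[
m(q)=\frac\delta S-\frac{1-S}{S}\Big(r+(\mu-r)q-\frac{R\sigma^2q^2}{2}\Big),\qquad q_M=\frac{\mu-r}{R\sigma^2}.
\]
When $m(q)>0$, it is the optimal consumption rate of a frictionless agent who keeps a fraction $q$ of wealth in the index. The constant $q_M$ is the Merton ratio.

\begin{sass} $\mu>r$ and $m(0)>0$. \end{sass}

The condition $m(0)>0$ says that the problem with cash alone is well posed. It is necessary for well-posedness if $S<1$. If $S>1$ it holds whenever $\delta>0$ and $r\ge0$.

We treat two versions of the problem together.
\begin{itemize}
\item[(A)] The agent starts with cash $x>0$ and no stock. The cost $\xi$ is such that the problem with the index as the only risky asset is well posed. This range of $\xi$ is given explicitly in~\cite[Definition 5.1]{HHT}.
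\item[(B)] The agent starts with no cash and with $x/N$ in each stock, and admissibility also requires $X\ge0$. We assume $q_M\ge1$ and $m(1)>0$. The cost $\xi>1$ is arbitrary.
\end{itemize}

\section{The index problem}\label{sec:index}

Our benchmark is the agent who trades $Y$ itself at cost $\xi$. The following statement collects Proposition 5.3, Corollary 5.4, Theorems 5.13 (with its proof), 5.15 and 5.18, and Proposition A.7 of~\cite{HHT}.

\begin{thm}[\cite{HHT}]\label{thm:HHT}
In version (A) there are an interval $\mathcal Q=[q_*,q^*]$ containing $q_M$, with $0<q_*<q^*$, and positive $C^1$ functions $n,\kappa$ on $\mathcal Q$ with the following properties. Put
\[
h(q)=q(1-q)-\frac{2S}{(1-S)\sigma^2}\big(n(q)-m(q)\big).
\]
\begin{enumerate}
\item[(a)] The function $n$ is monotone and equals $m$ at both ends of $\mathcal Q$. For $q\ne1$ we have $h(q)\neq0$ and $n'=2n(m-n)/(\sigma^2(1-q)h)$. If $1\in\mathcal Q$, then $n(1)=m(1)$ and $n'(1)=m'(1)$. Moreover, $q^*=1$ if and only if $q_M=1$.
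\item[(b)] The function $\kappa$ solves $q\kappa'/\kappa=\frac{S}{1-S}n'/n$, decreases strictly from $\xi$ to $1$, and satisfies $1-q+q/\kappa(q)>0$ on $\mathcal Q$.
\item[(c)] From each starting point there is a unique strong solution in $\mathcal Q$ of
\[
\dd Q=\sigma h(Q)\dd B+Q\big(n(Q)-(1-R)\sigma^2h(Q)\big)\dd t+Q\,(\dd A^\up-\dd A^\dn),
\]
where $A^\up,A^\dn$ are continuous, start at zero, and increase only at $q_*$ and $q^*$ respectively. After first reaching $[1,\infty)$, the process stays at $1$ if $q^*=1$ and stays strictly above $1$ if $q^*>1$.
\item[(d)] Let $Q_0=q_*$, $\hat P_0=q_*x/\xi$ and $\Phi=e^{A^\up-A^\dn}$. The optimal index position, shadow wealth, cash and consumption are
\begin{equation}\label{eq:bench}
\hat P=\hat P_0\Phi Y,\qquad Z=\kappa(Q)\hat P/Q,\qquad \hat X=(1-Q)Z,\qquad \hat C=n(Q)Z.
\end{equation}
With $D_t=\exp(-\int_0^tn(Q_s)\dd s)$, the utility process of $\hat C$ is
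\begin{equation}\label{eq:Vhat}
\hat V_t=e^{-\delta\theta t}\frac{Z_t^{1-R}}{1-R}\,n(Q_t)^{-\theta S}=\hat V_0\,D_t^\theta\,\mathcal E\Big((1-R)\sigma\int Q\dd B\Big)_t .
\end{equation}
\end{enumerate}
\end{thm}

Here $Q$ is the shadow fraction of wealth and $\kappa(Q)Y$ is the shadow price. The processes $A^\up$ and $A^\dn$ record purchases and sales as fractions of the current position.

In version (B) we put $\mathcal Q=\{1\}$, $Q\equiv1$, $\kappa=1$, $h=0$, $n=m(1)$, $A^\up=0$, $A^\dn_t=nt$ and $\hat P_0=x$, and use \eqref{eq:bench} as a definition. The agent holds only the index and sells it to consume. A direct calculation shows that \eqref{eq:Vhat} still holds. This strategy is optimal in the index market by Proposition~\ref{prop:gap}(b) below, whose proof allows $\eta=0$.

In both versions $Z_0=x$. Set $\un=\min_{\mathcal Q}n>0$ and $\ts(q)=\sigma h(q)/(q(1-q))$, with $\ts(1)=\sigma$. By Theorem~\ref{thm:HHT}(a), $\ts$ is continuous, never vanishes and equals $\sigma$ at the ends of $\mathcal Q$. It is therefore positive. From now on we often drop the argument $Q$.

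Let $\hP$ have the stochastic exponential in \eqref{eq:Vhat} as its density process.\footnote{The two measures are equivalent on each $\cF_t$. Expectations under $\hP$ over the infinite horizon are understood as limits over bounded horizons.} Under $\hP$ the processes $\hat B=B-(1-R)\sigma\int Q\dd t$ and $B^1,\dots,B^N$ are independent Brownian motions, and
\begin{equation}\label{eq:Q}
\dd Q=\sigma h\dd\hat B+nQ\dd t+Q\,(\dd A^\up-\dd A^\dn).
\end{equation}
In particular $(Q,A^\up,A^\dn)$ is independent of the $B^i$. We write $\hE_q$ when $Q$ starts at $q$.

\section{Problem with $N$ stocks: notation and heuristics}\label{sec:heur}

\subsection{Quantities relative to the benchmark}

For an admissible strategy with utility process $V$, define
\[
u=(V/\hat V)^{\frac1{1-R}},\qquad c=\frac C{\hat C},\qquad w^i=\frac{P^i}{\hat P},\qquad w=\sum_iw^i,\qquad \omega=\frac{X+\kappa\sum_iP^i}{Z}.
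\]
These are the agent's certainty equivalent, consumption, positions and shadow wealth, each divided by that of the benchmark.

\begin{defn}
The \emph{loss} of the strategy is $1-u_0$. The \emph{diversification loss} $\Delta_N$ is the infimum of the loss over all admissible strategies and their utility processes.
\end{defn}

By homogeneity, the agent with $N$ stocks is as well off as an index investor with initial wealth $(1-\Delta_N)x$. Put
\begin{equation}\label{eq:Gamma}
\dd\Gamma=\frac1Z\Big((\xi-\kappa)\sum_i\dd L^{i,\up}+(\kappa-1)\sum_i\dd L^{i,\dn}+\varrho X\dd t\Big),\qquad \Gamma_{0-}=0,
\end{equation}
where $\varrho=0$ in version (A) and $\varrho=R\sigma^2(q_M-1)$ in version (B). The process $\Gamma$ is nondecreasing. Let $\psi(s)=s-1-\frac{s^{1-S}-1}{1-S}\ge0$. We write $\doteq$ for equality up to the differential of a $\hP$-local martingale.

\begin{prop}\label{prop:gap}
For every admissible strategy with a utility process:
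\begin{enumerate}
\item[(a)] $\omega\ge0$, $\omega_{0-}=1$ and
\begin{equation}\label{eq:omega}
\dd\omega=n(\omega-c)\dd t+\ts Q(w-\omega)\dd\hat B+\eta Q\sum_iw^i\dd B^i-\dd\Gamma .
\end{equation}
\item[(b)] The gap $G=\omega-u$ is nonnegative. In particular $\Delta_N\ge0$.
\item[(c)] As long as $u>0$, we have $\dd u\doteq n(u-c)\dd t+\dd\Pi$, where
\[
\dd\Pi=nu\,\psi(c/u)\dd t+\frac R{2u}\dd\langle u\rangle,\qquad \Pi_0=0.
\]
Hence $DG+\int_{[0,\cdot]}D\dd(\Pi+\Gamma)$ is there a $\hP$-local martingale which starts at the loss $1-u_0$.
\end{enumerate}
\end{prop}

\begin{rem}
The proof also shows that a consumption stream has at most one nowhere vanishing utility process. The strategies constructed below have such a utility process and positive, right-continuous consumption. They therefore satisfy the requirement of a unique proper utility process which~\cite{HHT} imposes when $\theta>1$.
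\end{rem}

\subsection{Two ways to lose diversification}

This subsection is heuristic and is not used in the proofs. By \eqref{eq:Gamma}, purchases are free when the benchmark buys, and sales are free when it sells. The agent may distribute these trades among the stocks at will. A trade made away from the relevant boundary wastes a positive fraction of its size. Hence the portfolio can become concentrated only during a long spell in which one kind of free trade is missing.

\emph{Spells without sales.} A lucky stock cannot then be cut back. Starting from weights $1/N$, the sum of the $(1+b)$th powers of the weights grows in mean like $N^{-b}\exp(ab(1+b)t-(1+b)A^\up_t)$. A loss of order $N^{-b}$ requires this growth to be slower than the decay of the discounted probability of the spell.

\emph{Spells without purchases.} Now lucky stocks can be sold, but unlucky ones cannot be replenished. Weighted by value, $\log I_t$ is normal with mean $at$ and variance $2at$. If sales occur at rate $\nu<a$, the best the agent can do is to keep the lowest fraction $e^{-\nu t}$ of this distribution. That fraction lies near $(a-2\sqrt{a\nu})t$. The surviving value therefore sits in stocks of weight about
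\[
N^{-1}\exp\big((\sqrt a-\sqrt\nu)^2t\big).
\]
Diversification is lost at time $\log N/(\sqrt a-\sqrt\nu)^2$, and discounting from that time gives a power of $N$.

\section{Problem with $N$ stocks: rigorous statements}\label{sec:rig}

\subsection{The exponent}

For $v_1,v_2\in[0,\infty]$ define
\[
\Lambda(v_1,v_2)=-\lim_{t\to\infty}\frac1t\log\sup_{q\in\mathcal Q}\hE_q\big[D_t\,e^{-v_1A^\up_t-v_2A^\dn_t}\big].
\]
The limit exists by submultiplicativity and is at least $\un$. An infinite argument restricts to paths with no trade of the corresponding kind. Put
\[
\Lambda^\up(v)=\Lambda(v,\infty)\quad\text{(purchases only)},\qquad \Lambda^\dn(v)=\Lambda(\infty,v)\quad\text{(sales only)}.
\]
These functions do not depend on $\eta$ or $N$. In version (B), $\Lambda^\up=\infty$ and $\Lambda^\dn(v)=n(1+v)$. In version (A) both are concave, by H\"older's inequality. They are also finite, since the probability that $Q$ stays in an interior interval on which $h\ne0$ decays at most exponentially.

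\begin{rem}
If $1\notin\mathcal Q$, the Feynman--Kac formula identifies $\Lambda(v_1,v_2)$ as the principal eigenvalue of the regular Sturm--Liouville problem
\[
\tfrac12\sigma^2h^2f''+n\,(qf'-f)=-\Lambda f,\qquad q_*f'(q_*)=v_1f(q_*),\qquad q^*f'(q^*)=-v_2f(q^*).
\]
An infinite parameter means a Dirichlet condition.
\end{rem}

\begin{defn}
In version (A) let $\beta^\up$ be the unique positive root of
\[
a\,b(1+b)=\Lambda^\up(1+b),
\]
and in version (B) let $\beta^\up=\infty$. Define $\beta^\dn\in(0,\infty]$ and $\eta_c\in(0,\infty)$ by
\[
\frac1{\beta^\dn}=\sup_{v>0}\Big(\frac a{\Lambda^\dn(v)}-\frac1v\Big)^+,\qquad
\eta_c^2=\min\Big\{\Lambda^\up(2),\ 2\inf_{v>0}\Big(1+\frac1v\Big)\Lambda^\dn(v)\Big\}.
\]
\end{defn}

\begin{thm}\label{thm:main}
Under the standing assumptions, in each of versions (A) and (B),
\[
\lim_{N\to\infty}\frac{\log\Delta_N}{\log N}=-\beta,\qquad\text{where}\quad\beta=\min\{1,\beta^\up,\beta^\dn\}\in(0,1].
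\]
If $\eta<\eta_c$, then $N\Delta_N$ is bounded above and away from zero. We have $\beta<1$ if and only if $\eta>\eta_c$, and $\beta\to0$ as $\eta\to\infty$.
\end{thm}

Below, $K$ denotes a finite positive constant which may change from line to line. It may depend on the model, including $\xi$, and on auxiliary parameters. It never depends on $N$ or on the strategy.

\subsection{A bound for all strategies}

\begin{prop}\label{prop:lower}
We have $\Delta_N\ge1/(KN)$. If $b>\min\{\beta^\up,\beta^\dn\}$, then $\Delta_N\ge N^{-b-o(1)}$.
\end{prop}

\subsection{The candidate strategies}

An \emph{allocation} is a choice of trades with $P^i_0=\hat P_0/N$ and $P^i\ge0$ such that, with $P=\sum_iP^i$,
\[
\sum_i\dd L^{i,\up}=P\dd A^\up,\qquad \sum_i\dd L^{i,\dn}=P\dd A^\dn\qquad\text{for }t>0.
\]
Its weights are $\pi^i=P^i/P$, and its Herfindahl index is $H=\sum_i(\pi^i)^2$.

\begin{prop}\label{prop:alloc}
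For every allocation there is an admissible strategy, which follows the allocation up to a stopping time and then holds cash, whose loss is at most $K\,\hE\int_0^\infty D_tH_t\dd t$.
\end{prop}

\begin{defn}[Selling winners first]\label{def:rule}
Fix integers $T,M\ge1$. Let $z_0=\infty$, $z_{M+1}=0$ and $z_k=\exp(aT(1-2k/M))$ for $1\le k\le M$. Call $(z_{k+1},z_k]$ \emph{class} $k$, and call $[jT,(j+1)T]$ \emph{period} $j$. Let $J^i_j=I^i_{(j+1)T}/I^i_{jT}$ be the return of stock $i$ relative to the index in period $j$.

At the start of period $j\ge1$, sort the existing holdings into baskets $0,\dots,M$ according to the class of $J^i_{j-1}$. Open also a \emph{fresh} basket, initially empty, whose unit is the buy-and-hold portfolio with equal weights at time $jT$. During the period all purchases go to the fresh basket. Sales are taken, pro rata, from the nonempty basket with the lowest number. They are taken from the fresh basket once the others are empty. In period $0$ the whole holding is in the fresh basket.
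\end{defn}

Between the finitely many times in a period at which a basket empties, the holdings solve linear equations driven by $A^\up$ and $A^\dn$. The rule therefore defines an allocation.

\begin{prop}\label{prop:rule}
Let $0<b\le1$ and $b<\min\{\beta^\up,\beta^\dn\}$. There are $T$ and $M$, independent of $N$, for which the allocation of Definition~\ref{def:rule} satisfies $\hE\int_0^\infty D_tH_t\dd t\le KN^{-b}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:lower}, \ref{prop:alloc} and~\ref{prop:rule} give the limit. They also give the exact order $1/N$ when $\min\{\beta^\up,\beta^\dn\}>1$.

By concavity of $\Lambda^\up$, the sign of $\beta^\up-1$ is that of $\Lambda^\up(2)-\eta^2$. Let $a_0=\inf_v(1+1/v)\Lambda^\dn(v)$. By definition $\beta^\dn<1$ if and only if $a>a_0$. If $a<a_0$, then
\[
\frac a{\Lambda^\dn(v)}-\frac1v\le\frac a{a_0}\Big(1+\frac1v\Big)-\frac1v\le\frac a{a_0},
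\]
so $\beta^\dn>1$. This proves the claims about $\eta_c$. Finally, $1/\beta\ge a/\Lambda^\dn(1)-1\to\infty$ as $\eta\to\infty$.
\end{proof}

\section{The agent who cannot borrow}\label{sec:B}

\begin{cor}\label{cor:B}
In version (B), with $n=m(1)$ and for every $\xi>1$, we have $\eta_c^2=8n$ and
\begin{equation}\label{eq:closed}
\beta=\begin{cases}1,&\eta^2\le8n,\\[2pt] \big(\eta/\sqrt{2n}-1\big)^{-2},&\eta^2>8n.\end{cases}
\end{equation}
\end{cor}

\begin{proof}
The function $\frac a{n(1+v)}-\frac1v$ is negative if $a\le n$. If $a>n$, its maximum is $(\sqrt{a/n}-1)^2$, attained where $(1+v)/v=\sqrt{a/n}$. Also $\inf_v(1+v)^2/v=4$.
\end{proof}

The choice of which stocks to sell matters. The next result shows that an agent who sells pro rata already loses the $1/N$ law when $\eta^2>n$.

\begin{prop}\label{prop:prorata}
In version (B), let $b_0>0$ solve $ab_0(1+b_0)=n$. Any admissible strategy which at each time holds the same number of shares of every stock has loss at least $N^{-b_0}/K$.
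\end{prop}

For a consumption rate of $2\%$ the two exponents are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
idiosyncratic volatility $\eta$ & 20\% & 30\% & 40\% & 50\% & 60\%\\ \hline
optimal exponent $\beta$ & 1 & 1 & 1 & 0.44 & 0.25\\
bound $b_0$ for pro rata sales & 0.62 & 0.33 & 0.21 & 0.14 & 0.10
\end{tabular}
\end{center}

\begin{rem}
With $\bar\mu=\mu-R\sigma^2/2$ we have $m(1)=\bar\mu+(\delta-\bar\mu)/S$. So in the regime $\beta<1$, the exponent is strictly decreasing in $S$ if $\delta>\bar\mu$, and strictly increasing in $S$ if $\delta<\bar\mu$. Consumption is the only source of free rebalancing here, and an agent who consumes faster diversifies better.
\end{rem}

\section{Small transaction costs}\label{sec:small}

For an unconstrained agent the effect of a small cost depends on whether the benchmark keeps trading in both directions. In the following statement $N\to\infty$ is taken first, at fixed $\xi$.

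\begin{cor}\label{cor:small}
Consider version (A) and suppose that $m(q_M)>0$.
\begin{enumerate}
\item[(a)] If $q_M\ne1$, then $\eta_c\to\infty$ as $\xi\dn1$.
\item[(b)] If $q_M=1$, then for each $\eta$ and all $\xi>1$ sufficiently close to $1$, the exponent is given by \eqref{eq:closed} with $n=m(1)$.
\end{enumerate}
\end{cor}

In case (a), rebalancing between cash and stocks generates enough turnover to keep the stocks balanced among themselves. In case (b), when $\eta^2>8m(1)$, the exponent is discontinuous at zero cost.

\section{Concluding remarks}

In the symmetric one-factor market the one-asset solution of~\cite{HHT} is the limit of the many-stock problem, and it also determines the exponent of the error. The exponent depends on how long the shadow fraction of wealth can avoid one of its two boundaries, and on how much trading takes place meanwhile at the other.

Several questions remain. We have not identified the constant multiplying $1/N$ when $\eta<\eta_c$, nor the factor $N^{o(1)}$ when $\eta\ge\eta_c$. The analogy with travelling fronts suggests powers of $\log N$. Our estimates are not uniform as $\xi\dn1$. Finally, the equality of the factor loadings is essential to the argument, since otherwise the limit is no longer a one-asset problem.

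\appendix

\section{Preliminary results}

\subsection{Comparison and the gap}

The next lemma is a variant of the comparison theorems in~\cite{HHJb,HHJc}. We give a direct proof.

\begin{lemma}\label{lem:comp}
Let $\Theta$ be continuous, adapted and nondecreasing. Let $F^1\ge0$ and $F^2$ be semimartingales with $F^2>0$ and $F^2_->0$. Suppose that, under $\hP$, the process $F^1+\theta\int(F^1)^\rho\dd\Theta$ is a local submartingale and $F^2+\theta\int(F^2)^\rho\dd\Theta$ is a local supermartingale. If $F^1$ is of class (DL) and $\hE F^1_t\to0$, then $F^1\le F^2$.
\end{lemma}

\begin{proof}
Let $\Psi(x_1,x_2)=(x_1-x_2)^+$ if $\theta\le1$, and $\Psi(x_1,x_2)=\big((x_1^{1/\theta}-x_2^{1/\theta})^+\big)^\theta$ if $\theta>1$. The function $\Psi$ is convex. In the second case this holds because $\Psi$ is homogeneous of degree one and $\partial_2\Psi(1,s)=-\big((s^{-1/\theta}-1)^+\big)^{\theta-1}$ is nondecreasing.

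Take the gradient to be zero on $\{x_1\le x_2\}$. On $\{x_1>x_2\}$ we have $\partial_1\Psi\ge0\ge\partial_2\Psi$ and $x_1^\rho\partial_1\Psi+x_2^\rho\partial_2\Psi\le0$. By convexity, $\Psi(F)-\int\nabla\Psi(F_-)\cdot\dd F$ is nondecreasing. Hence $\Psi(F)$ is a nonnegative local submartingale. It is dominated by $F^1$, so it is a submartingale whose mean tends to zero. It therefore vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
(a) Since $1\le\kappa\le\xi$, solvency gives
\begin{equation}\label{eq:solv}
\frac\kappa Q\,\omega\ \ge\ (\kappa-1)\sum_i(w^i)^++(\xi-\kappa)\sum_i(w^i)^-\ \ge\ 0 .
\end{equation}
We claim that
\begin{equation}\label{eq:defl}
\dd\Big(\frac Q\Phi\Big)=\frac Q\Phi\big(n\dd t+\ts(1-Q)\dd\hat B\big),\qquad
\dd\Big(\frac1Z\Big)=\frac1Z\big((n-r-\varrho)\dd t-\ts Q\dd\hat B\big).
\end{equation}
The first formula follows from \eqref{eq:Q}. While $Q\ne1$, the second follows from $1/Z=(1-Q)/\hat X$ and $\dd\hat X=(r\hat X-nZ)\dd t-QZ(\dd A^\up-\dd A^\dn)$. It extends across a single passage through $1$ by continuity. While $Q$ stays at $1$ we have $\dd Z/Z=(\mu-n)\dd t+\sigma\dd B$ and $\varrho=\mu-r-R\sigma^2$, which again gives the formula. Now apply the product rule to $\omega=X/Z+(Q/\Phi)\sum_iP^i/(\hat P_0Y)$.

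(b) Let $f=V/\hat V=u^{1-R}$ and $\dd\Theta=Dnc^{1-S}\dd t$. The process $\Theta$ is finite. This follows from local integrability of $C$ if $S<1$, and from integrability of $g$ and positivity of $f$ if $S>1$. We have $g(t,C,V)=\theta nc^{1-S}f^\rho\hat V$. By \eqref{eq:Vhat}, the process $F=D^\theta f$ is such that $F+\theta\int F^\rho\dd\Theta$ is a $\hP$-martingale, and $\hE F_t=\E V_t/\hat V_0\to0$. In particular
\begin{equation}\label{eq:f}
\dd f\doteq\theta n\,(f-c^{1-S}f^\rho)\dd t .
\end{equation}

For $\epsilon>0$ let $\bar F=D^\theta(\omega+\epsilon)^{1-R}$. The function $s^{1-R}/(1-R)$ is increasing and concave. By \eqref{eq:omega} and $\psi\ge0$, the drift of $\bar F/(1-R)$ is at most
\[
n\bar F\Big(1-\frac c{\omega+\epsilon}-\frac1{1-S}\Big)\dd t\ \le\ -\frac{n\bar F}{1-S}\Big(\frac c{\omega+\epsilon}\Big)^{1-S}\dd t=-\frac{\theta}{1-R}\bar F^\rho\dd\Theta .
\]
If $R<1$, apply Lemma~\ref{lem:comp} with $(F^1,F^2)=(F,\bar F)$. If $R>1$, apply it with $(F^1,F^2)=(\bar F,F)$, noting that $\bar F_t\le\epsilon^{1-R}e^{-\theta\un t}$. In both cases $u\le\omega+\epsilon$, and we let $\epsilon\dn0$. The same lemma, applied to two nowhere vanishing utility processes for one stream, shows that they coincide.

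(c) Apply It\^o's formula to $u=f^{1/(1-R)}$ using \eqref{eq:f}, and subtract the result from \eqref{eq:omega}.
\end{proof}

\subsection{The decay rates}

\begin{defn}
Let $\lambda>0$ and $v\ge0$. A \emph{$\dn$-loop for $(\lambda,v)$} consists of a point $q_\circ\in\mathcal Q$, a number $\epsilon>0$, a stopping time $\tau$ of the solution of \eqref{eq:Q} started at $q_\circ$, and an event $\mathcal L$ determined by its path up to $\tau$. We require that on $\mathcal L$,
\[
Q_\tau=q_\circ,\qquad \epsilon\le\tau\le1/\epsilon,\qquad A^\dn_\tau\le1/\epsilon,\qquad \kappa(Q)\le\xi-\epsilon\ \text{ on }[0,\tau],
\]
and that $\hE_{q_\circ}[D_\tau e^{\lambda\tau-vA^\dn_\tau};\mathcal L]\ge1$. An \emph{$\up$-loop} is defined in the same way, with $A^\up$ in place of $A^\dn$ and with the condition $\kappa(Q)\ge1+\epsilon$. We say that the loop \emph{succeeds} on $\mathcal L$.
\end{defn}

A successful $\dn$-loop contains no purchases, and a successful $\up$-loop contains no sales. We shall use Khas'minskii's lemma: if the mean of an exit time $\tau$ is at most $t$ from every starting point, then $\hE_qe^{\lambda\tau}\le(1-\lambda t)^{-1}$ for $0\le\lambda<1/t$.

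\begin{lemma}\label{lem:loop}
For $v\in[0,\infty)$ we have $\Lambda^\dn(v)=\lim_{v'\to\infty}\Lambda(v',v)$ and $\Lambda^\up(v)=\lim_{v'\to\infty}\Lambda(v,v')$. If $\lambda>\Lambda^\dn(v)$ there is a $\dn$-loop for $(\lambda,v)$. If $\lambda>\Lambda^\up(v)$ there is an $\up$-loop for $(\lambda,v)$.
\end{lemma}

\begin{proof}
In version (B) everything is explicit, and we take $\tau=1$. Consider version (A) and the $\dn$ case. Let $\lambda>\lambda'>\lim_{v'}\Lambda(v',v)$.

Divide $\mathcal Q$ by an equally spaced grid $q_*=q_0<\dots<q_l=q^*$. A \emph{step} from a grid point lasts until $Q$ reaches a neighbouring grid point. If $q^*=1$, the step from this absorbing point lasts one unit of time instead. The drift of $Q$ in \eqref{eq:Q} is at least $q_*\un>0$. If $q^*\ne1$, then $h(q^*)\neq 0$ and the drift of $(q^*-Q)^2$ is bounded below by a positive constant near $q^*$. Hence the mean exit times defining the steps tend to zero with the mesh, uniformly in the starting point. The same holds for the time to reach the grid from any point. Fix a grid for which all these times have bounded exponential moments of order $\lambda$.

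With $\tau$ the duration of a step, define the finite nonnegative matrix
\[
\mathsf M(\lambda,v')_{ij}=\hE_{q_i}\big[D_\tau e^{\lambda\tau-v'A^\up_\tau-vA^\dn_\tau};\,Q_\tau=q_j\big].
\]
Suppose that $\mathsf M(\lambda',v')$ had spectral radius below one for some $v'<\infty$. Summing over the number of steps completed by time $t$ would show that $\hE_q[D_te^{\lambda't-v'A^\up_t-vA^\dn_t}]$ is bounded in $q$ and $t$. This contradicts $\Lambda(v',v)<\lambda'$. By continuity, $\mathsf M(\lambda',\infty)$ therefore has spectral radius at least one.

Passing from $\lambda'$ to $\lambda$ strictly increases every nonzero entry. So $\mathsf M(\lambda,\infty)$ has spectral radius above one, and some power of it has a diagonal entry above one. This gives a grid point $q_\circ$ and a stopping time $\tau>0$ with
\[
\hE_{q_\circ}\big[D_\tau e^{\lambda\tau-vA^\dn_\tau};\,Q_\tau=q_\circ,\ A^\up_\tau=0\big]>1 .
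\]
On this event the path almost surely avoids $q_*$ on $[0,\tau]$. Indeed, if $q_*\ne1$ then $h(q_*)\ne0$, and $A^\up$ increases immediately after a visit to $q_*$. If $q_*=1$, then $Q_t>q_*$ for all $t>0$. Since $\kappa$ is strictly decreasing, monotone convergence as $\epsilon\dn0$ yields a loop.

Running $j$ loops in succession and rounding down the final time gives
\[
\sum_{i\ge\lfloor j\epsilon\rfloor}e^{\lambda(i+1)}\,\hE_{q_\circ}\big[D_ie^{-vA^\dn_i};A^\up_i=0\big]\ge1\qquad\text{for all }j .
\]
The series thus diverges, and $\Lambda^\dn(v)\le\lambda$. Hence $\Lambda^\dn(v)\le\lim_{v'}\Lambda(v',v)$. The reverse inequality is clear.

The $\up$ case is identical. There we use that $A^\dn$ increases immediately after a visit to $q^*$, whether or not $q^*=1$.
\end{proof}

\section{Proof of the bound for all strategies}

Fix an admissible strategy with a utility process and with loss $\Delta<1/8$. Let
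\[
\tau_0=\inf\{t:|u_t-1|\ge\tfrac18\text{ or }G_t\ge\tfrac18\},\qquad
\cB_t=\{t\ge\tau_0\}\cup\{|w_t-1|>\tfrac12\}\cup\{\max_i|w^i_t|>1\}.
\]
The process $u$ is continuous and $G$ jumps only downwards. So on $[0,\tau_0]$ we have $|u-1|\le\frac18$, $0\le G\le\frac18$ and $|\omega-1|\le\frac14$. Set $D_\infty=0$.

\begin{lemma}\label{lem:energy}
$\displaystyle \hE\Big[D_{\tau_0}+\int_{[0,\tau_0]}D\dd\Gamma+\int_0^{\tau_0}D\sum_i(w^i)^2\dd t+\int_0^\infty D_t\one_{\cB_t}\dd t\Big]\le K\Delta$.
\end{lemma}

\begin{proof}
Let $\tau\le\tau_0$ be a bounded stopping time which localises the local martingales below. The estimates pass to $\tau_0$ by Fatou's lemma. Proposition~\ref{prop:gap} gives
\begin{equation}\label{eq:gapbound}
\hE\Big[D_\tau G_\tau+\int_{[0,\tau]}D\dd(\Pi+\Gamma)\Big]\le\Delta .
\end{equation}
Next,
\[
\dd\big(D(u-1)^2\big)\doteq D\Big(-n(u-1)^2\dd t+2(u-1)\big(n(u-c)\dd t+\dd\Pi\big)+\dd\langle u\rangle\Big).
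\]
Since $\psi(s)\ge\min\{(s-1)^2,|s-1|\}/K$, we have $2|u-1||u-c|\le(u-1)^2+K\psi(c/u)$. The right side above is thus at most $KD\dd\Pi$, and $\hE[D_\tau(u_\tau-1)^2]\le K\Delta$. With \eqref{eq:gapbound} this gives $\hE D_{\tau_0}\le K\Delta$.

Similarly $\dd(DG^2)\doteq D\big(nG^2\dd t-2G_-\dd(\Pi+\Gamma)+\dd[G]\big)$. As $G\le\frac18$, the bound \eqref{eq:gapbound} yields $\hE\int_0^\tau D\dd[G]\le\Delta$. It also yields $\hE\int_0^\tau D\dd\langle u\rangle\le K\Delta$. Since $\omega=u+G$, equation \eqref{eq:omega} implies
\[
\hE\int_0^{\tau_0}DQ^2\Big(\ts^2(w-\omega)^2+\eta^2\sum_i(w^i)^2\Big)\dd t\le K\Delta .
\]
On $\cB_t\cap\{t<\tau_0\}$ the integrand is at least $D_t/K$. Finally, $\int_{\tau_0}^\infty D\dd t\le D_{\tau_0}/\un$.
\end{proof}

Let $(\cF^B_t)$ be the filtration of $B$, and put $\mathrm{Call}_t(y)=\E(I_t-y)^+$.

\begin{lemma}\label{lem:spell}
Let $\epsilon>0$. There are constants $K_0$ and $K$ with the following property. Let $t_0<t$ and $\cA\in\cF^B_t$, and put $\phi=\Phi_t/\Phi_{t_0}$.
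\begin{enumerate}
\item[(a)] Let $p\in(0,1)$. Suppose that on $\cA$ we have $\kappa\le\xi-\epsilon$ throughout $[t_0,t]$ and
\begin{equation}\label{eq:condp}
K_0N^{1-p}\phi^{-p}e^{-ap(1-p)(t-t_0)}\le\tfrac14 .
\end{equation}
Then $\hE[D_t;\cA\setminus\cB_{t_0}]\le K\big(\hE[D_t;\cB_t]+\Delta\big)$.
\item[(b)] Suppose that on $\cA$ we have $\kappa\ge1+\epsilon$ throughout $[t_0,t]$. Then
\[
\hE\big[D_t\,\phi^{-1}\mathrm{Call}_{t-t_0}(2N\phi);\cA\setminus\cB_{t_0}\big]\le K\big(\hE[D_t;\cB_t]+\Delta\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Xi^i_s=(I^i_t/I^i_s)(\Phi_s/\Phi_t)$ for $s\le t$. For $t_0\le t'\le t$,
\begin{equation}\label{eq:voc}
w^i_{t'}\,\Xi^i_{t'}=w^i_{t_0}\Xi^i_{t_0}+\int_{(t_0,t']}\Xi^i_s\,\frac{\dd L^{i,\up}_s-\dd L^{i,\dn}_s}{\hat P_s}.
\end{equation}
By \eqref{eq:defl}, $DQI^i/\Phi$ is a $\hP$-martingale. Since $Q$ is bounded above and away from zero, for stopping times $s\le t$ we get
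\begin{equation}\label{eq:price}
\hE[D_t\Xi^i_s\mid\cF_s]\le KD_s .
\end{equation}

(a) Let
\[
W=\sum_i\int_{(t_0,t]}\one_{\{s\le\tau_0,\ \kappa\le\xi-\epsilon\}}\,\Xi^i_s\,\frac{\dd L^{i,\up}_s}{\hat P_s}.
\]
By optional projection, \eqref{eq:price}, \eqref{eq:Gamma} and Lemma~\ref{lem:energy}, we have $\hE[D_tW]\le K\Delta$. Off $\cB_t$ we have $\frac12\le w_t=\sum_i\min\{w^i_t,1\}$. By \eqref{eq:voc}, it follows that on $\cA$,
\begin{equation}\label{eq:half}
\tfrac12\le\one_{\cB_t}+W+\sum_i\min\{(w^i_{t_0})^+\Xi^i_{t_0},1\}.
\end{equation}
On $\cA\setminus\cB_{t_0}$, the bound \eqref{eq:solv} controls $\sum_i(w^i_{t_0})^-$, and $w_{t_0}\le\frac32$. So $\sum_i(w^i_{t_0})^+\le K_0$ for some $K_0\ge1$. Now use $\min\{y,1\}\le y^p$, the identity $\E I_s^p=e^{-ap(1-p)s}$, and concavity of $y^p$. They show that, given $\cF_{t_0}\vee\cF^B_t$, the mean of the sum in \eqref{eq:half} is at most the left side of \eqref{eq:condp}. Multiply \eqref{eq:half} by $D_t\one_{\cA\setminus\cB_{t_0}}$ and take expectations.

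(b) Let
\[
W=\sum_i\int_{(t_0,t]}\one_{\{s\le\tau_0,\ \kappa\ge1+\epsilon\}}\,\Xi^i_s\,\frac{\dd L^{i,\dn}_s}{\hat P_s}
+\one_{\{\tau_0\le t,\ \kappa(Q_{\tau_0})\ge1+\epsilon\}}\sum_i(w^i_{\tau_0})^+\Xi^i_{\tau_0}.
\]
By \eqref{eq:solv}, we have $\sum_i(w^i)^+\le K$ at those times in $[0,\tau_0]$ at which $\kappa\ge1+\epsilon$. As before, $\hE[D_tW]\le K\Delta$. Apply \eqref{eq:voc} with $t'=t\wedge\tau_0$. On $\cA\setminus\cB_{t_0}$ it gives
\[
\sum_i\big(w^i_{t_0}\Xi^i_{t_0}-1\big)^+\le\one_{\{t<\tau_0\}}\sum_i(w^i_t-1)^++W\le K\one_{\cB_t}+W .
\]
The map $y\mapsto\E(yI_{t-t_0}-1)^+$ is convex and nondecreasing, and the $w^i_{t_0}$ have average at least $1/(2N)$. By Jensen's inequality, the mean of the left side given $\cF_{t_0}\vee\cF^B_t$ is at least $(2\phi)^{-1}\mathrm{Call}_{t-t_0}(2N\phi)$. Conclude as in (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to consider strategies whose loss $\Delta$ is below a fixed small constant. Off $\cB_t$ we have $\sum_i(w^i_t)^2\ge1/(4N)$. So Lemma~\ref{lem:energy} gives $\hE\int_0^\infty D\dd t\le KN\Delta$, which is the first claim.

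\emph{Step 1: long spells.} Suppose that we have a loop of either type for $(\lambda,v)$, and write $A$ for the corresponding $A^\up$ or $A^\dn$. The benchmark process $Q$ starts at the left end of $\mathcal Q$. Its drift is positive, so it reaches $q_\circ$ at a finite time $\tau^0$. From then on run the loop repeatedly, with end times $\tau^1,\tau^2,\dots$.

Choose deterministic times $t_1<t_2$ such that the event
\[
\mathcal C=\{\text{the first loop succeeds and }\tau^0\le t_1<t_2\le\tau^1\}
\]
has positive probability. By Lemma~\ref{lem:energy} there is $t_0\in[t_1,t_2]$ with $\hP(\cB_{t_0})\le K\Delta$. For small $\Delta$ it follows that $\hE[D_{\tau^1};\mathcal C\setminus\cB_{t_0}]\ge1/K$.

We now use Cram\'er's change of measure. Let $(\bar\tau,\bar A)$ be the mean of the bounded vector $(\tau,A_\tau)$ under the probability with density proportional to $D_\tau e^{\lambda\tau-vA_\tau}\one_{\mathcal L}$. Let $\mathcal C_j$ be the event that loops $2,\dots,j+1$ succeed, and that their total duration and total increment of $A$ are within $j^{2/3}$ of $j\bar\tau$ and $j\bar A$. Under the product of the tilted laws, the probability of $\mathcal C_j$ tends to one. The normalising constant of each tilted law is at least one. So the strong Markov property gives
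\begin{equation}\label{eq:cramer}
\hE\big[D_{\tau^{j+1}};(\mathcal C\setminus\cB_{t_0})\cap\mathcal C_j\big]\ge\exp\big(-j(\lambda\bar\tau-v\bar A)-o(j)\big).
\end{equation}
The left side is at most $e^{-\un\epsilon j}$. Hence $\lambda\bar\tau-v\bar A>0$.

Let $\cA_t\in\cF^B_t$ be the part of $\mathcal C\cap\mathcal C_j$ on which three conditions hold: $\tau^{j+1}\le t\le\tau^{j+1}+\epsilon$; $A_t-A_{\tau^{j+1}}\le1/\epsilon$; and the loop's constraint on $\kappa$ persists up to time $t$. If one more loop succeeds, then $\cA_t$ occurs for an interval of times of length $\epsilon$. Thus $\int\hE[D_t;\cA_t\setminus\cB_{t_0}]\dd t$ also satisfies the lower bound in \eqref{eq:cramer}. The event $\cA_t$ is empty unless $t_0<t\le Kj$. On it, the constraint on $\kappa$ holds throughout $[t_0,t]$, and
\[
t-t_0=j\bar\tau+o(j),\qquad A_t-A_{t_0}=j\bar A+o(j).
\]
All the $o(j)$ terms have deterministic bounds which do not depend on $N$ or on the strategy.

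\emph{Step 2: $b>\beta^\dn$.} There is $v>0$ with $\Lambda^\dn(v)<abv/(b+v)$. Put $p=v/(b+v)$ and $\lambda=abp$, and take a $\dn$-loop for $(\lambda,v)$ from Lemma~\ref{lem:loop}. Since $v=bp/(1-p)$,
\[
\lambda\bar\tau-v\bar A=b\bar x,\qquad\text{where}\quad\bar x=ap\bar\tau-\frac p{1-p}\bar A>0 .
\]
On $\cA_t$ the left side of \eqref{eq:condp} equals $\exp\big((1-p)(\log N-j\bar x)+o(j)\big)$. Fix $\epsilon'>0$ and take $j=\lceil(1+\epsilon')\log N/\bar x\rceil$. Then \eqref{eq:condp} holds for large $N$. Integrating Lemma~\ref{lem:spell}(a) over $t\le Kj$ and using Lemma~\ref{lem:energy} gives $N^{-b(1+\epsilon')-o(1)}\le Kj\Delta$. As $\epsilon'$ is arbitrary, the claim follows.

\emph{Step 3: $b>\beta^\up$.} Take an $\up$-loop for $\lambda=ab(1+b)$ and $v=1+b$. By Step 1, $\bar A<ab\bar\tau$. So $\bar x=a(1+2b)\bar\tau-\bar A$ is positive. Take $j=\lceil\log N/\bar x\rceil$. On $\cA_t$ we have $\phi=\exp(j\bar A+o(j))$ and $2N\phi=\exp(a(1+2b)j\bar\tau+o(j))$.

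Now $\mathrm{Call}_s(y)\ge\frac12\E[I_s;I_s\ge2y]$. Under the law weighted by $I_s$, the variable $\log I_s$ is normal with mean $as$ and variance $2as$. Therefore $\mathrm{Call}_{t-t_0}(2N\phi)\ge\exp(-ab^2j\bar\tau-o(j))$ on $\cA_t$. Integrating Lemma~\ref{lem:spell}(b) gives
\[
Kj\Delta\ge\exp\Big(-j\big(\lambda\bar\tau-v\bar A+\bar A+ab^2\bar\tau\big)-o(j)\Big)=e^{-bj\bar x-o(j)}=N^{-b-o(1)} .\qedhere
\]
\end{proof}

\section{Proofs for the candidate strategies}

\subsection{From an allocation to a strategy}

\begin{proof}[Proof of Proposition~\ref{prop:alloc}]
Write $\mathcal H=\hE\int_0^\infty DH\dd t$.

\emph{Step 1: the strategy.} Under an allocation, $w_0=1$ and $\dd w=\eta\sum_iw^i\dd B^i$, so $\dd\langle w\rangle=\eta^2w^2H\dd t$. Let $\chi=\omega-w=(X-w\hat X)/Z$. Choose $K_1$ with $2n(K_1-1)\ge\ts^2q^2$ on $\mathcal Q$, and consume according to $c=w+K_1\chi$. This gives a linear equation for $X$. In version (B) its solution is $X\equiv0$. In both versions $\Gamma=0$ and $\chi_0=0$, and \eqref{eq:omega} gives
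\[
\dd\chi=-(K_1-1)n\chi\dd t-\ts Q\chi\dd\hat B-(1-Q)\dd w .
\]
Let $\Sigma=(w-1)^2+\chi^2$, and let $\tau$ be the first time $\Sigma$ reaches a small constant $\epsilon_0$. By Theorem~\ref{thm:HHT}(b), we can choose $\epsilon_0$ so that up to $\tau$ we have $c\in[\frac12,2]$ and
\[
(X+P)/Z=w\,(1-Q+Q/\kappa)+\chi\in[1/K,K].
\]
At $\tau$ sell all stocks, and thereafter consume at rate $m(0)X$. This strategy is admissible. Before $\tau$ the drift of $D\Sigma$ is at most $D(-n\Sigma+KH)$. Hence
\begin{equation}\label{eq:track}
\hE\Big[D_\tau+\int_0^\tau D(c-1)^2\dd t\Big]\le K\mathcal H .
\end{equation}

\emph{Step 2: the utility process.} From $\tau$ on, take $V_t=e^{-\delta\theta t}m(0)^{-\theta S}X_t^{1-R}/(1-R)$, which solves the utility equation there. Then $f_\tau=V_\tau/\hat V_\tau$ lies in a fixed interval $[f_-,f_+]\subset(0,\infty)$. Enlarge this interval so that it contains $c^{1-R}$ for all $c\in[\frac12,2]$.

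The driver $\gamma_t(y)=\theta n(c_t^{1-S}y^\rho-y)$ is nonnegative at $f_-$ and nonpositive at $f_+$. It has a Lipschitz constant $\lambda>0$ on $[f_-,f_+]$. The map which sends $f$ to
\[
\hE\Big[e^{-\lambda(\tau-t)}f_\tau\one_{\{\tau<\infty\}}+\int_t^\tau e^{-\lambda(s-t)}\big(\gamma_s(f_s)+\lambda f_s\big)\dd s\,\Big|\,\cF_t\Big],\qquad t<\tau,
\]
is therefore monotone and preserves $[f_-,f_+]$. Iteration from $f_-$ converges to a fixed point. This has a continuous version, which solves \eqref{eq:f} up to $\tau$.

Put $V=f\hat V$ before $\tau$. Then $V+\int g\dd t$ is a local martingale under the original measure. Before $\tau$ both $|V|$ and $|g|$ are at most $K|\hat V|$. The process $\hat V+\theta\int n\hat V\dd t$ is a uniformly integrable martingale, and $\E\hat V_t\to0$. It follows that $V$ is a nowhere vanishing utility process. On $[0,\tau]$ the process $u$ stays in a fixed compact subset of $(0,\infty)$.

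\emph{Step 3: the loss.} Let $\alpha(u)=(u-u^S)/(1-S)$. This function has the sign of $u-1$, and $\alpha'(1)=1$. By Proposition~\ref{prop:gap}(c), before $\tau$,
\[
\dd u\doteq\big(n\alpha(u)+O(|c-1|)\big)\dd t+\frac R{2u}\dd\langle u\rangle .
\]
Let $\varphi(u)=\cosh(K_2(u-1))-1$ and $\iota(u)=\min\{|u-1|,2/K_2\}$. Then $\varphi\le\frac12\iota|\varphi'|$. For $K_2$ large we have $|\alpha|\ge\frac34\iota$ and $\varphi''+R\varphi'/u\ge2$ on the range of $u$. In particular $\varphi'\alpha-\varphi\ge(u-1)^2/K$. By Young's inequality, the drift of $D\varphi(u)$ is at least
\[
D\big((u-1)^2/K-K(c-1)^2\big)\dd t+D\dd\langle u\rangle .
\]
Since $\varphi(u)$ is bounded and nonnegative, \eqref{eq:track} gives $\hE\int_0^\tau D\big((u-1)^2\dd t+\dd\langle u\rangle\big)\le K\mathcal H$. Also $\psi(c/u)\le K((c-1)^2+(u-1)^2)$. Hence $\hE\int_0^\tau D\dd\Pi\le K\mathcal H$. Before $\tau$ the gap is bounded and $\Gamma=0$. So Proposition~\ref{prop:gap}(c) gives
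\[
1-u_0=\hE\Big[D_\tau G_{\tau-}+\int_0^\tau D\dd\Pi\Big]\le K\mathcal H .\qedhere
\]
\end{proof}

\subsection{Selling winners first}

We shall see that old holdings can survive a period only if it consists of a spell with few purchases followed by a spell with few sales. For an integer $T$ let $t_1=T\wedge\inf\{t:A^\up_t\ge\log8\}$, and let $\cS=\{A^\dn_T-A^\dn_{t_1}\le\log2\}$.

\begin{lemma}\label{lem:two}
For $v_1,v_2\in[0,\infty)$, as $T\to\infty$,
\[
\sup_q\hE_q\big[D_Te^{-v_1A^\up_T-v_2A^\dn_T};\cS\big]\le\exp\big(-T\min\{\Lambda^\up(v_1),\Lambda^\dn(v_2)\}+o(T)\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be smaller than the minimum. By Lemma~\ref{lem:loop} there is $v'<\infty$ with $\Lambda(v',v_2)>\lambda$ and $\Lambda(v_1,v')>\lambda$. On $\cS\cap\{\lfloor t_1\rfloor=i\}$, with $i'=(i+1)\wedge T$, the integrand is at most
\[
16^{v'}\cdot D_ie^{-v'A^\up_i-v_2A^\dn_i}\cdot\frac{D_T}{D_{i'}}\,e^{-v_1(A^\up_T-A^\up_{i'})-v'(A^\dn_T-A^\dn_{i'})}.
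\]
By the Markov property its mean is at most $Ke^{-\lambda T}$, with $K$ independent of $T$ and $i$. Sum over $0\le i\le T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Let $l_k=k/M$ and $p_k=\E[I_T;I_T\in\text{class }k]$. Under the law weighted by $I_T$, the variable $\log I_T$ is normal with mean $aT$ and variance $2aT$. So for fixed $M$,
\begin{equation}\label{eq:pk}
p_k=\exp(-al_k^2T+o(T)),\qquad 0\le k\le M .
\end{equation}
In Steps 1--3 the constants may depend on $T$ and $M$, which are chosen in Step 4.

\emph{Step 1: good periods.} Consider period $j$. Measure time, $A^\up$ and $A^\dn$ from its start. Index the fresh basket by $*$. Let the probability vector $\pi^{(k)}$ be the composition of basket $k$ at the start of the period, and let
\[
I^{(k)}_t=\sum_i\pi^{(k),i}\,I^i_{jT+t}/I^i_{jT}.
\]
Put $\epsilon=\frac1{10}(1+A^\up_T+A^\dn_T)^{-1}$. Call the period \emph{good} if the following hold for the fresh basket and for every initially nonempty basket $k$:
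\begin{itemize}
\item[(i)] $e^{-\epsilon}\le I^{(k)}_t\le e^{\epsilon}$ for $t\le T$;
\item[(ii)] $\sum_i\pi^{(k),i}J^i_j\one_{\{J^i_j\in\text{class }k'\}}\ge p_{k'}/2$ for every class $k'$.
\end{itemize}
Let $\cG_j$ be the event that periods $0,\dots,j-1$ are good. By (i) and (ii), on $\cG_j$ with $j\ge1$, basket $k\in\{0,\dots,M\}$ starts period $j$ with weight at least $p_k/4$. Since $H\ge1/N$, on $\cG_j$ every basket, including the fresh one, satisfies $|\pi^{(k)}|^2\le KH_{jT}$.

Condition on $\cF_{jT}$ and on the path of $\hat B$. By the inequalities of Doob and Chebyshev, on $\cG_j$ period $j$ fails to be good with probability at most $KH_{jT}/\epsilon^2$. Moreover $\sup_q\hE_q[\epsilon^{-2}]<\infty$. This is clear in version (B). In version (A), It\^o's formula for $(Q-q_*)(q^*-Q)$ writes $(q^*-q_*)(q_*A^\up_T+q^*A^\dn_T)$ as a bounded variable plus a stochastic integral with bounded integrand.

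At each time the portfolio is a convex combination of the baskets. So in a good period,
\[
H_{jT+t}\le2\sum_k\sum_i\big(\pi^{(k),i}I^i_{jT+t}/I^i_{jT}\big)^2 .
\]
On $\cG_j$ the right side has conditional mean at most $KH_{jT}$. From the first bad period onwards we use $H\le1$. Altogether,
\begin{equation}\label{eq:sumH}
\hE\int_0^\infty DH\dd t\le K\sum_{j\ge0}\hE[D_{jT}H_{jT};\cG_j].
\end{equation}

\emph{Step 2: the weights after a good period.} Work on $\cG_{j+1}$ with $j\ge1$. Write the value of basket $k$ as $P_{jT}(Y_{jT+t}/Y_{jT})\,\phi^k_tI^{(k)}_t$. Thus $\phi^k$ counts units, and $\phi^k_0$ is the initial weight of the basket. Let $U=\sum_k\phi^k$, including the fresh basket, and let $O=U-\phi^*$ count the old units. Then $U_0=O_0=1$.

By (i), the number of units traded per unit of $A^\up$ or $A^\dn$ lies between $e^{-2\epsilon}U$ and $e^{2\epsilon}U$. We have $2\epsilon\le\frac15$ and $(e^{2\epsilon}-1)(A^\up_T+A^\dn_T)\le\frac3{10}$. Therefore
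\[
U_t\ge e^{-3/10}e^{A^\up_t-A^\dn_t},\qquad O_t\le2e^{-A^\dn_t},\qquad \dd O\le-\tfrac12e^{A^\up-A^\dn}\dd A^\dn\quad\text{while }O>0 .
\]
The middle bound uses $U\ge O$. If $O_T>0$ and $t_1<T$, these bounds give
\[
0<2e^{-A^\dn_{t_1}}-4\big(e^{-A^\dn_{t_1}}-e^{-A^\dn_T}\big).
\]
Hence $O_T>0$ implies $\cS$.

Suppose that basket $k<M$ is not emptied. Then basket $k+1$ is untouched, so $O_T\ge p_{k+1}/4$ and $e^{A^\dn_T}\le8/p_{k+1}$. Also $\phi^k_T\le\phi^k_0$. For the last basket we use instead $\phi^M_T\le U_T$ and $\phi^M_0\ge p_M/4$. It follows that $\phi^k_T/(\phi^k_0U_T)\le\zeta_j(k)$, where
\[
\zeta_j(k)=2e^{A^\dn_T-A^\up_T}\,\one_{\cS}\,\one_{\{e^{A^\dn_T}\le8/p_{k+1}\}}\quad(k<M),\qquad \zeta_j(M)=4/p_M .
\]
These multipliers depend only on the benchmark during period $j$. With $k^i_j$ the class of $J^i_{j-1}$, we obtain
\begin{equation}\label{eq:rec}
\pi^i_{(j+1)T}\le2J^i_j\Big(\frac1N+\pi^i_{jT}\,\zeta_j(k^i_j)\Big).
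\end{equation}

\emph{Step 3: iteration.} Define $\bar\pi^i_0=1/N$ and $\bar\pi^i_j=1/N+2\bar\pi^i_{j-1}J^i_{j-1}\zeta_j(k^i_j)$. On $\cG_1$ we have $\pi^i_T\le2J^i_0/N$. By \eqref{eq:rec} and induction, $\pi^i_{(j+1)T}\le2\bar\pi^i_jJ^i_j$ on $\cG_{j+1}$.

The variable $J^i_{j-1}$ is independent of $\bar\pi^i_{j-1}$ and the benchmark, taken together. Put
\[
x_j=\hE\big[D_{(j+1)T}(\bar\pi^i_j)^{1+b}\big]^{\frac1{1+b}},\qquad
\vartheta_k=\E\big[I_T^{1+b};I_T\in\text{class }k\big]\,\sup_q\hE_q\big[D_T\zeta_0(k)^{1+b}\big],
\]
where $\zeta_0$ is given by the formula of Step 2 on $[0,T]$. Let $\vartheta=2^{1+b}\sum_k\vartheta_k$. Minkowski's inequality and the Markov property give
\[
x_j\le N^{-1}e^{-\un(j+1)T/(1+b)}+\vartheta^{1/(1+b)}x_{j-1}.
\]
If $\vartheta<1$, then $\sum_jx_j\le K/N$. Since $b\le1$, we have $H\le\sum_i(\pi^i)^{1+b}$. The sum in \eqref{eq:sumH} is then at most $1/N+KN\sum_jx_j^{1+b}\le KN^{-b}$.

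\emph{Step 4: choosing $M$ and $T$ so that $\vartheta<1$.} There is $\gamma>0$ such that
\begin{equation}\label{eq:margin}
\Lambda^\up(1+b)\ge ab(1+b)+\gamma,\qquad \Lambda^\dn(v)\ge\frac{abv}{b+v}+\gamma\quad\text{for all }v>0 .
\end{equation}
The first inequality holds because $b<\beta^\up$. For the second, use $\Lambda^\dn\ge\un$ when $v\le\un/(2a)$. For larger $v$ use $\Lambda^\dn(v)\ge ab'v/(b'+v)$ with a fixed $b'\in(b,\beta^\dn)$.

By Lemma~\ref{lem:loop}, choose $v_0<\infty$ with $\Lambda(1+b,v_0)\ge ab(1+b)+\gamma/2$. Fix $M$ with $(2+v_0)a/M^2<\gamma/2$ and $6a/M<\gamma$. We show that each $\vartheta_k\to0$ as $T\to\infty$. For $k<M$ and any $v\ge0$,
\begin{equation}\label{eq:zeta}
\zeta_0(k)^{1+b}\le4\,(8/p_{k+1})^{1+b+v}\,e^{-(1+b)A^\up_T-vA^\dn_T}\,\one_{\cS}.
\end{equation}

For $k=0$, use $\E I_T^{1+b}=e^{ab(1+b)T}$, \eqref{eq:pk}, and \eqref{eq:zeta} with $v=v_0$. This gives
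\[
\limsup_{T\to\infty}T^{-1}\log\vartheta_0\le(2+v_0)a/M^2-\gamma/2<0 .
\]

For $1\le k<M$, the first factor of $\vartheta_k$ is at most $p_kz_k^b$. Take $v=b(1-l_k)/l_k$, so that $1+b+v=1+b/l_k$ and $v/(b+v)=1-l_k$. By \eqref{eq:margin}, both $\Lambda^\up(1+b)$ and $\Lambda^\dn(v)$ are at least $ab(1-l_k)+\gamma$. Then \eqref{eq:pk}, \eqref{eq:zeta} and Lemma~\ref{lem:two} give
\begin{align*}
\limsup_{T\to\infty}T^{-1}\log\vartheta_k&\le a\Big(-l_k^2+b(1-2l_k)+\big(1+\tfrac b{l_k}\big)l_{k+1}^2\Big)-ab(1-l_k)-\gamma\\
&=a\big(1+\tfrac b{l_k}\big)\big(l_{k+1}^2-l_k^2\big)-\gamma\ \le\ \frac{6a}M-\gamma<0 .
\end{align*}

For $k=M$ we have $z_M=e^{-aT}$ and $p_M=e^{-aT+o(T)}$. So $\vartheta_M\le16(z_M/p_M)^be^{-\un T}\to0$.

Thus $\vartheta<1$ for large $T$.
\end{proof}

\section{Proofs for pro rata sales and small transaction costs}

\begin{proof}[Proof of Proposition~\ref{prop:prorata}]
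We may assume that the loss $\Delta$ is below $1/8$. Let $H^0=\sum_i(I^i)^2/(\sum_iI^i)^2\le1$. Off $\cB_t$ we have $\sum_i(w^i_t)^2\ge H^0_t/4$. So Lemma~\ref{lem:energy} gives $\int_0^\infty e^{-nt}\E H^0_t\dd t\le K\Delta$.

The $N$ events $\{I^i_t>2N\ge\sum_{l\ne i}I^l_t\}$ are disjoint, and $H^0_t\ge\frac14$ on each. By independence and Markov's inequality, each has probability at least $\frac12\mathbb P(I_t>2N)$. Now $e^{-nt}I_t^{1+b_0}$ is a martingale. Stopping it when $I$ first reaches $2N$, and using the strong Markov property, gives
\[
\int_0^\infty e^{-nt}\mathbb P(I_t>2N)\dd t=(2N)^{-1-b_0}\int_0^\infty e^{-nt}\mathbb P(I_t>1)\dd t .
\]
Hence $\Delta\ge N^{-b_0}/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Since $m(q_M)>0$, the index problem is well posed for all $\xi$ close to $1$, and $q_*,q^*\to q_M$ as $\xi\dn1$; see~\cite[Definition 5.1 and Propositions 7.1, A.1, A.2]{HHT}. By Theorem~\ref{thm:HHT}(a), $n\to m(q_M)$ and $h\to q_M(1-q_M)$ uniformly on $\mathcal Q$.

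By \eqref{eq:Q}, the hitting time $\tau^*$ of $q^*$ has mean at most $(q^*-q_*)/(q_*\un)$, which tends to zero. By Khas'minskii's lemma there are $\lambda_\xi\to\infty$ with $\sup_q\hE_qe^{\lambda_\xi\tau^*}\le2$. Since $A^\dn$ increases immediately after $\tau^*$, we get $\Lambda^\up\ge\lambda_\xi$.

(a) If $q_M\ne1$, then for $\xi$ near $1$ the drift of $(q^*-Q)^2$ is bounded below on $\mathcal Q$ by a positive constant independent of $\xi$. So the mean hitting time of $q_*$ also tends to zero uniformly. As above, $\inf_v\Lambda^\dn(v)\to\infty$, and hence $\eta_c\to\infty$.

(b) If $q_M=1$, then after $\tau^*$ the process stays at $1$ and $\dd A^\dn=m(1)\dd t$. Therefore
\[
\min\{m(1)(1+v),\lambda_\xi\}\le\Lambda^\dn(v)\le m(1)(1+v).
\]
Suppose that $\lambda_\xi>\eta^2$. Then $\beta^\up>1$ and $a/\lambda_\xi<1$. So $\max\{1,1/\beta^\dn\}$ has the same value as in version (B), and \eqref{eq:closed} follows.
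\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{AMS} M. Akian, J.-L. Menaldi and A. Sulem, \emph{On an investment-consumption model with transaction costs}, SIAM J. Control Optim. \textbf{34} (1996).
\bibitem{BD} \'E. Brunet and B. Derrida, \emph{Shift in the velocity of a front due to a cutoff}, Phys. Rev. E \textbf{56} (1997).
\bibitem{CD} X. Chen and M. Dai, \emph{Characterization of optimal strategy for multiasset investment and consumption with transaction costs}, SIAM J. Financial Math. \textbf{4} (2013).
\bibitem{CQ} X. Chen and S. Qian, \emph{Regularity of concave singular control value functions}, arXiv:2609.23028 (2026).
\bibitem{Choi} J. H. Choi, \emph{Optimal consumption and investment with liquid and illiquid assets}, Math. Finance \textbf{30} (2020).
\bibitem{CSZ} J. H. Choi, M. S\^irbu and G. \v Zitkovi\'c, \emph{Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs}, SIAM J. Control Optim. \textbf{51} (2013).
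\bibitem{DN} M. H. A. Davis and A. R. Norman, \emph{Portfolio selection with transaction costs}, Math. Oper. Res. \textbf{15} (1990).
\bibitem{DFPS} A. De Masi, P. A. Ferrari, E. Presutti and N. Soprano-Loto, \emph{Hydrodynamics of the $N$-BBM process}, in Stochastic Dynamics Out of Equilibrium, Springer, 2019.
\bibitem{Derrida} B. Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B \textbf{24} (1981).
\bibitem{DS} D. Duffie and C. Skiadas, \emph{Continuous-time security pricing: a utility gradient approach}, J. Math. Econom. \textbf{23} (1994).
\bibitem{EPB} M. Emschwiller, B. Petit and J.-P. Bouchaud, \emph{Optimal multi-asset trading with linear costs: a mean-field approach}, arXiv:1905.04821 (2019).
\bibitem{EA} J. L. Evans and S. H. Archer, \emph{Diversification and the reduction of dispersion: an empirical analysis}, J. Finance \textbf{23} (1968).
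\bibitem{HHJb} M. Herdegen, D. Hobson and J. Jerome, \emph{The infinite-horizon investment-consumption problem for Epstein--Zin stochastic differential utility. II}, Finance Stoch. \textbf{27} (2023).
\bibitem{HHJc} M. Herdegen, D. Hobson and J. Jerome, \emph{Proper solutions for Epstein--Zin stochastic differential utility}, arXiv:2112.06708.
\bibitem{HHT} M. Herdegen, D. Hobson and A. S. L. Tse, \emph{Portfolio optimization under transaction costs with recursive preferences}, arXiv:2402.08387 (2024).
\bibitem{HTZa} D. Hobson, A. S. L. Tse and Y. Zhu, \emph{Optimal consumption and investment under transaction costs}, Math. Finance \textbf{29} (2019).
\bibitem{HTZb} D. Hobson, A. S. L. Tse and Y. Zhu, \emph{A multi-asset investment and consumption problem with transaction costs}, Finance Stoch. \textbf{23} (2019).
\bibitem{JKO} J. Jeon, T. Kim and J. Oh, \emph{Optimal consumption and trading with CRRA utility and proportional costs on two stocks}, arXiv:2612.21309 (2026).
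\bibitem{KS} D. Kramkov and M. S\^irbu, \emph{On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{16} (2006).
\bibitem{Liu} H. Liu, \emph{Optimal consumption and investment with transaction costs and multiple risky assets}, J. Finance \textbf{59} (2004).
\bibitem{MC} M. J. P. Magill and G. M. Constantinides, \emph{Portfolio selection with transactions costs}, J. Econom. Theory \textbf{13} (1976).
\bibitem{MMS} Y. Melnyk, J. Muhle-Karbe and F. T. Seifried, \emph{Lifetime investment and consumption with recursive preferences and small transaction costs}, Math. Finance \textbf{30} (2020).
\bibitem{Merton} R. C. Merton, \emph{Optimum consumption and portfolio rules in a continuous-time model}, J. Econom. Theory \textbf{3} (1971).
\bibitem{PST} D. Possama\"i, H. M. Soner and N. Touzi, \emph{Homogenization and asymptotics for small transaction costs: the multidimensional case}, Comm. Partial Differential Equations \textbf{40} (2015).
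\bibitem{SS} S. E. Shreve and H. M. Soner, \emph{Optimal investment and consumption with transaction costs}, Ann. Appl. Probab. \textbf{4} (1994).
\end{thebibliography}

\end{document}
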